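# On Two Theorems about Split Inequalities for Quadratic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of two results in the paper of Buchheim and Traversi on split inequalities. The first, originally due to Burer and Letchford, is that split inequalities describe the closed convex hull of the lifted integer points in the case of two unbounded variables. We derive it from one extremal choice of a lattice basis, which writes every rational valid inequality as a non-negative combination of five split inequalities and a constant. The second is that incremental rounding of an eigenvector finds a violated split inequality in polynomial time, in any dimension, if the input matrix is rational and not positive semidefinite. We derive it from one estimate of the rounding error, which also closes a gap in the original argument.

## 1 Introduction

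An unconstrained integer quadratic program has the form

$$\min\{f(x)\mid x\in\mathbb Z^n\},$$

where $f$ is a possibly non-convex polynomial of degree at most two. Under the lifting

$$\ell(x)=\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^{\top}$$

it becomes a linear problem over $\mathrm{IQ}_n$, the closed convex hull of $\ell(\mathbb Z^n)$. If $g$ is an affine function with integer coefficients, then $g(g+1)\ge0$ on $\mathbb Z^n$. The linearizations of these inequalities are the *split inequalities* of Letchford [7]. They define a relaxation $\mathrm{SC}_n$ of $\mathrm{IQ}_n$, the split closure.

Buchheim and Traversi [1] study how strong this relaxation is and how to separate over it. They do not single out a main theorem, so we treat their principal result on each question:

- the equality $\mathrm{IQ}_2=\mathrm{SC}_2$ [1, Corollary 1];
- the correctness and polynomial running time of their separation algorithm for rational matrices that are not positive semidefinite [1, Theorem 5].

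The equality was first shown by Burer and Letchford [2, Theorem 8]. Buchheim and Traversi translate it into a statement about lattice-point free ellipsoids. They then normalize a vertex of the convex hull of the integer points on such an ellipsoid, and confine these points to a split. Wei et al. [10] recently showed that $\mathrm{IQ}_n=\mathrm{SC}_n$ holds exactly for $n\le5$. This stronger result relies on the structure theory of Erdahl [6] and on the classification of perfect Delaunay polytopes; see also Dutour et al. [5]. Our comparison is with these two later proofs, as the text of [2] was not available to us.

Our proof for $n=2$ uses no ellipsoids, no lattice polygons and no description of facets or extreme rays. We choose a lattice basis and evaluate one identity at a few points. The idea of an extremal basis comes from classical reduction theory, and the quadratic part of our identity is the formula of Selling [9] for binary forms; see Conway and Sloane [4]. What we add is the quantity to be minimized. It involves the linear part of the polynomial, so that a single choice settles the quadratic and the linear terms together.

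The separation algorithm rounds larger and larger multiples of an eigenvector. Its analysis in [1] has two phases: it waits until the rounding becomes exact, and then until the quadratic term dominates. However, the rounding need never become exact. We remove the first phase and bound the tested quantity in every iteration by the same one-line estimate. The restriction to matrices that are not positive semidefinite is essential unless $\mathrm P=\mathrm{NP}$, since Wei et al. [10] show that the remaining case is strongly NP-hard.

Section 2 fixes the notation. Section 3 proves $\mathrm{IQ}_2=\mathrm{SC}_2$, using only the separating hyperplane theorem. Section 4 analyzes the algorithm, using only standard facts about exact computation with eigenvectors. No result of [1], [2] or [10] enters the proofs.

## 2 Preliminaries

Rows and columns are indexed by $0,\dots,n$, and $e_0$ is the unit vector with index $0$.

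**Definition 1** *For $n\ge1$, let*

(a) $\mathscr S_n:=\{X\in\mathbb R^{(n+1)\times(n+1)}\mid X=X^\top,\ X_{00}=1\}$,

(b) $\mathscr S_n^+:=\{X\in\mathscr S_n\mid X\succeq0\}$,

(c) $\mathrm{IQ}_n:=\operatorname{clconv}\{\ell(x)\mid x\in\mathbb Z^n\}$,

(d) $\mathrm{SC}_n:=\{X\in\mathscr S_n\mid\langle v(v+e_0)^\top,X\rangle\ge0\text{ for all }v\in\mathbb Z^{n+1}\}$.

In [1], the matrices are rational. The corresponding statements follow from ours by intersecting with the set of rational matrices.

Every real polynomial $f$ of degree at most two can be written as $f(x)=\langle Q_f,\ell(x)\rangle$ with a unique symmetric matrix $Q_f$. For $X\in\mathscr S_n$, put

$$f[X]:=\langle Q_f,X\rangle .$$

This expression is linear in $f$, and $1[X]=1$. Every affine function on $\mathscr S_n$ has the form $X\mapsto f[X]$. The inequality $f[X]\ge0$ is valid for $\mathrm{IQ}_n$ if and only if $f\ge0$ on $\mathbb Z^n$.

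**Definition 2** *Let $T(t):=t(t+1)/2$. A* split polynomial *is a polynomial $T(v_0+v_1x_1+\dots+v_nx_n)$ with $v\in\mathbb Z^{n+1}$.*

The split polynomial $p$ belonging to $v$ satisfies $2p[X]=\langle v(v+e_0)^\top,X\rangle$. Hence $X\in\mathrm{SC}_n$ if and only if $p[X]\ge0$ for all split polynomials $p$. As $T\ge0$ on $\mathbb Z$, we have $\mathrm{IQ}_n\subseteq\mathrm{SC}_n$.

Integer translations and changes of the basis of $\mathbb Z^n$ permute the affine functions with integer coefficients. They therefore permute the split polynomials.

## 3 The Split Closure

In this section $n=2$, and the two variables are called $x$ and $y$.

**Lemma 1** *Let $f(x,y)$ be a real polynomial of degree at most two that is non-negative on $\mathbb Z^2$ and attains a minimum on every non-empty subset of $\mathbb Z^2$. Then $f$ is a non-negative combination of the constant $1$ and five split polynomials.*

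**Proof.** After an integer translation, the origin minimizes $f$ over $\mathbb Z^2$. Call a basis $(a,b)$ of $\mathbb Z^2$ *acute* if the coefficient of $xy$ in $f(xa+yb)$ is non-negative. Replacing $a$ by $-a$ negates this coefficient, so at least one of $(a,b)$ and $(-a,b)$ is acute.

Choose an acute basis for which $f(a+b)$ is minimal, and use it as the coordinate system. Let $\gamma\ge0$ be the coefficient of $xy$. The polynomial $f-\gamma T(-x-y)$ has no mixed term, and $T(t),T(-t)$ span the same space as $t,t^2$. We can thus write

$$f=\mu+\alpha T(x)+\beta T(y)+\gamma T(-x-y)+\alpha'T(-x)+\beta'T(-y).\tag{1}$$

From $T(0)=T(-1)=0$, $T(1)=T(-2)=1$ and $T(2)=3$ we get

$$\begin{aligned}
f(0,0)&=\mu, & f(-1,0)&=\mu+\gamma+\alpha',\\
f(1,0)&=\mu+\alpha,\qquad & f(1,1)&=f(0,1)+\alpha+\gamma,\\
f(0,1)&=\mu+\beta, & f(-2,1)&=f(1,1)+3\alpha'.
\end{aligned}\tag{2}$$

Since $\mu$ is the minimum of $f$ over $\mathbb Z^2$, the left column gives $\mu,\alpha,\beta\ge0$. By the symmetry between $x$ and $y$, it remains to show $\alpha'\ge0$.

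If $\gamma=0$, then $\alpha'=f(-1,0)-\mu\ge0$. If $\gamma>0$, then $f(0,1)<f(1,1)$. By minimality, the basis $(1,0),(-1,1)$, with sum $(0,1)$, is not acute. Hence the basis $(-1,0),(-1,1)$, with sum $(-2,1)$, is acute. Minimality now gives $3\alpha'=f(-2,1)-f(1,1)\ge0$. $\square$

**Theorem 1** $\mathrm{IQ}_2=\mathrm{SC}_2$.

**Proof.** We have seen that $\mathrm{IQ}_2\subseteq\mathrm{SC}_2$. Let $X\in\mathscr S_2\setminus\mathrm{IQ}_2$. As $\mathrm{IQ}_2$ is closed and convex, there is a polynomial $f$ of degree at most two with $f\ge0$ on $\mathbb Z^2$ and $f[X]<0$. Add $\varepsilon(x^2+y^2)$ to $f$, with $\varepsilon>0$ so small that $f[X]<0$ still holds. Every sublevel set of $f$ now contains only finitely many integer points, so Lemma 1 applies. Since $1[X]=1$, one of the five split polynomials $p$ satisfies $p[X]<0$. Thus $X\notin\mathrm{SC}_2$. $\square$

For rational inequalities no perturbation is needed, and we obtain an exact certificate of validity.

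**Corollary 1** *Every rational linear inequality $f[X]\ge0$ that is valid for $\mathrm{IQ}_2$ is a non-negative combination of five split inequalities and the inequality $1\ge0$.*

**Proof.** The values of $f$ on $\mathbb Z^2$ are non-negative and have a common denominator. Every non-empty set of them therefore has a least element, and Lemma 1 applies. $\square$

## 4 Separation Methods

Now let $n$ be arbitrary and let $X^*\in\mathscr S_n$ be rational. The separation problem asks for a vector $z\in\mathbb Z^{n+1}$ with

$$\langle z(z+e_0)^\top,X^*\rangle=z^\top X^*(z+e_0)<0 .$$

For $X^*\in\mathscr S_n^+$, the left-hand side is convex in $z$, so that the problem is one of convex quadratic integer minimization. For $X^*\notin\mathscr S_n^+$, Buchheim and Traversi propose the following algorithm. Their step size is $\varepsilon=\max_i|v_i|/t$, so the iterates below are exactly those of [1, Algorithm 1].

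---

**Algorithm 1:** Incremental rounding (Buchheim and Traversi)

**input:** a rational matrix $X^*\in\mathscr S_n\setminus\mathscr S_n^+$

1. Find an eigenvector $v$ of $X^*$ for any eigenvalue $\lambda<0$, scaled so that $\max_i|v_i|=1$.
2. For $t=1,2,4,\dots$, let $z:=\lfloor tv\rfloor$ componentwise, and return $z$ as soon as $z^\top X^*(z+e_0)<0$.

---

As in [1], we take the computation of the eigenvector as a known subroutine. Precisely, each eigenvalue $\lambda$ of a rational symmetric matrix can be computed exactly in polynomial time, together with an eigenvector over $\mathbb Q(\lambda)$ [3]. Here $\lambda$ is represented by its minimal polynomial and an isolating interval. An arithmetic operation or a comparison in $\mathbb Q(\lambda)$ takes polynomial time [8], and so does rounding, by bisection.

Let $M:=\sum_{i,j}|X^*_{ij}|\ge1$, and let $D$ be the least common denominator of the entries of $X^*$.

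**Theorem 2** *For every rational $X^*\in\mathscr S_n\setminus\mathscr S_n^+$, Algorithm 1 returns a violated split inequality in polynomial time. It needs at most $4+(n+1)\log_2(DM)$ iterations.*

**Proof.** Write $z=tv+r$ and $z+e_0=tv+s$. All entries of $v$, $r$ and $s$ lie in $[-1,1]$, and $v^\top X^*v=\lambda\|v\|_2^2\le\lambda$. Hence

$$z^\top X^*(z+e_0)=(tv+r)^\top X^*(tv+s)\le\lambda t^2+2Mt+M\le t\,(\lambda t+3M).\tag{3}$$

So the algorithm stops, with a violated inequality, at the latest when $t>3M/|\lambda|$.

It remains to bound this threshold. The product of the non-zero eigenvalues of the integer matrix $DX^*$ is a non-zero integer, since up to sign it is a coefficient of the characteristic polynomial. Each of these eigenvalues has absolute value at most $DM$. Thus $D|\lambda|\,(DM)^n\ge1$, that is,

$$3M/|\lambda|\le3(DM)^{n+1}.$$

As $t$ doubles in each iteration, the bound on the number of iterations follows. Each iteration consists of $n+1$ roundings and one evaluation at an integer vector with entries in $[-t,t]$, and so takes polynomial time. $\square$

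The proof in [1] treats $v$ as a rational vector of polynomial encoding length. In that case $\lambda$ is also rational and of polynomial length, and (3) alone gives the polynomial running time. The eigenvalue bound serves to cover irrational eigenvectors and to make the iteration count explicit.

The next example shows that the step of [1] which we avoid can fail even for rational eigenvectors.

**Example 1** *The only negative eigenvalue of*

$$X^*=\begin{pmatrix}1&-3\\-3&-7\end{pmatrix}$$

*is $-8$, with scaled eigenvectors $v=\pm(\tfrac13,1)^\top$. The proof of [1, Theorem 5] assumes that $tv$ eventually becomes integral. Here this happens for no power of two $t$.*

Estimate (3) uses only the conditions $\max_i|v_i|=1$ and $v^\top X^*v\le\lambda<0$. The rounding loop therefore also terminates for an approximate eigenvector, as long as $v^\top X^*v<0$. Moreover, (3) does not require $X^*$ to be rational. This recovers the following result of Burer and Letchford [2, Theorem 4], stated in [1] as Theorem 3.

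**Corollary 2** *The inclusions $\mathrm{IQ}_n\subseteq\mathrm{SC}_n\subseteq\mathscr S_n^+$ hold for every $n\ge1$.*

**Proof.** The first inclusion was shown in Section 2. By (3), every matrix in $\mathscr S_n\setminus\mathscr S_n^+$ violates a split inequality. $\square$

## References

[1] C. Buchheim and E. Traversi. On the separation of split inequalities for non-convex quadratic integer programming. *Optimization Online*, 2013. All numbering and comments refer to the version of February 21, 2013.

[2] S. Burer and A. N. Letchford. Unbounded convex sets for non-convex mixed-integer quadratic programming. *Mathematical Programming*, 143:231–256, 2014. Theorem numbers as quoted in [1] and [10].

[3] J.-Y. Cai. Computing Jordan normal forms exactly for commuting matrices in polynomial time. *International Journal of Foundations of Computer Science*, 5:293–302, 1994.

[4] J. H. Conway and N. J. A. Sloane. Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices. *Proceedings of the Royal Society of London A*, 436:55–68, 1992.

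[5] M. Dutour, R. Erdahl, and K. Rybnikov. Perfect Delaunay polytopes in low dimensions. arXiv:math/0702136, 2007.

[6] R. Erdahl. A cone of inhomogeneous second-order polynomials. *Discrete & Computational Geometry*, 8:387–416, 1992.

[7] A. N. Letchford. Integer quadratic quasi-polyhedra. In *Integer Programming and Combinatorial Optimization*, volume 6080 of *Lecture Notes in Computer Science*, pages 258–270. Springer, 2010.

[8] R. Loos. Computing in algebraic extensions. In *Computer Algebra: Symbolic and Algebraic Computation*, pages 173–187. Springer, 1982.

[9] E. Selling. Über die binären und ternären quadratischen Formen. *Journal für die reine und angewandte Mathematik*, 77:143–229, 1874.

[10] L. Wei, T. Xu, and K. Yu. On the Chvátal–Gomory closure of integer quadratic programs. arXiv:2610.34053, 2026.
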